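# Minimax Rates of Vector Quantization–Based Classifiers for Half-Spaces with Applications to Hybrid System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector quantization–based classifier builds a Voronoi partition from unlabeled data and labels its cells by majority vote. We ask what this scheme can guarantee uniformly over the input distribution when the Bayes decision surface is a hyperplane in $\mathbb R^d$. The codebook and a quadratic divergence may be designed in any way that does not use the labels. Up to a logarithmic factor, the minimax approximation error with $K$ codevectors is $K^{-1/(2^d-1)}$, and the minimax excess risk with $n$ samples is $n^{-1/(2^d+1)}$. In the plane, the Euclidean distance attains the exponent $1/3$, with only polylogarithmic dependence on a bound for the density. Unrestricted partitions and suitable Bregman divergences attain $K^{-1/d}$, so the loss is due to the quadratic nearest-codevector rule itself.

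**Keywords:** Statistical learning, Vector quantization, Minimax rates, System identification.

## 1. Introduction

Vector quantization (VQ) gives classifiers that are easy to store and interpret. In hybrid system identification it is used to estimate the regions on which the modes of a piecewise affine system are active (Ferrari-Trecate et al., 2003; Mavridis and Johansson, 2025). The distance may be Euclidean, a learned quadratic form (Hammer and Villmann, 2002), or a Bregman divergence (Banerjee et al., 2005).

Raghavan et al. (2026) study the scheme in which an unlabeled sample determines the partition and an independent labeled sample determines the votes. They establish convergence to the Bayes classifier under shrinking and regularity assumptions on the cells. Related consistency results are due to Lugosi and Nobel (1996) and Györfi and Weiss (2021). Consistency concerns one distribution at a time. It does not say how large a codebook must be to serve every switching hyperplane that the labels may later reveal.

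For unrestricted partitions this is understood. Hu et al. (2026, Appendix E.4) deduce from the partition theorem of Matoušek (1992) that $K$ cells give majority error $O(K^{-1/d})$ for all half-spaces. Their cells need not be Voronoi cells. Fitting a Voronoi diagram to a *given* planar partition has been studied by Salzberg et al. (1995), Aloupis et al. (2013) and Bishop (2016). Bishop's bound of $O(v^{2.5})$ sites for $v$ vertices, combined with Lemma 2 below, gives the exponent $1/5$ for our problem in the plane.

We show that the optimal exponent for quadratic divergences is $1/(2^d-1)$. The lower bound holds even if the designer knows the input distribution and chooses the best linear preprocessing. The upper bound uses only a rescaling of the coordinates, and in the plane we attain the same exponent without rescaling.

The proofs draw on several classical ideas. The upper bound realizes a cylindrical decomposition (Collins, 1975) as a limit of Voronoi diagrams. The repeated squaring in the lower bound follows the constructions of Davenport and Heintz (1988) and Weispfenning (1988) for quantifier elimination. The planar construction uses propagation paths, as in Edelsbrunner and Tan (1993) and Bishop (2016), and mirrored pairs of sites, as in Aloupis et al. (2013).

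Section 2 states the problem and Section 3 solves it. Section 4 gives examples, and Section 5 lists what remains open.

## 2. Problem Formulation

Fix $d\ge2$, and put $S=[0,1]^d$ and $\alpha=2^d-1$. The letter $C$ denotes positive constants depending only on $d$. The *chambers* of a finite family of hyperplanes are the connected components of the complement of its union.

**Definition 1** *A quantizer $q$ is specified by a positive definite matrix $G$ and a finite codebook $M\subset\mathbb R^d$. It maps $x$ to a codevector $c\in M$ minimizing $\|x-c\|_G^2=(x-c)^\top G(x-c)$, with ties broken by index. For a probability measure $\mu$ and a half-space $B$, let*
$$\operatorname{err}_\mu(q,B)=\min_{f:M\to\{0,1\}}\mu\{f\circ q\ne\mathbf 1_B\}=\sum_{V}\min\{\mu(V\cap B),\mu(V\setminus B)\},$$
*where $V$ runs over the cells of $q$. The last expression defines $\operatorname{err}_\mu$ for any finite partition.*

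The best approximation guarantee available before the labels are seen is
$$E_d(K)=\sup_\mu\ \inf_{G,\ |M|\le K}\ \sup_B\ \operatorname{err}_\mu(q,B),$$
where $\mu$ ranges over the distributions on $S$ that have a density.

For the statistical version, let $(X,Y)\in S\times\{0,1\}$. We receive independent i.i.d. samples $\mathcal D_n^1$ (unlabeled) and $\mathcal D_n^2$ (labeled), each of size $n$. A *design* is a possibly randomized map from $\mathcal D_n^1$ to a quantizer of any finite size. The classifier $\widehat f_n$ gives each cell the majority label of the points of $\mathcal D_n^2$ in it, with a fixed rule for ties. Let $l$ be the probability of misclassification and $l^\star$ the Bayes error. Define
$$R_d(n)=\inf_{\text{designs}}\ \sup\ \big(\mathbb E\,l(\widehat f_n)-l^\star\big),$$
where the supremum is over laws for which $X$ has a density and the indicator of some half-space is a Bayes classifier.

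**Problem 1** *Determine the rates at which $E_d(K)$ and $R_d(n)$ tend to zero.*

## 3. Theoretical Results

The solution has three steps. Lemma 2 finds a few hyperplanes whose chambers serve all half-spaces. Lemma 3 constructs a quantizer that identifies these chambers. Lemma 4 shows that the cost of this construction is unavoidable. Theorem 5 combines them. We then treat the Euclidean plane and Bregman divergences.

**Lemma 2** *Let $\mu$ have a density or finite support, and let $r\ge1$. There are at most $r$ hyperplanes, of $\mu$-measure zero, whose partition $\mathcal A$ into chambers satisfies*
$$\sup_B\operatorname{err}_\mu(\mathcal A,B)\le\varepsilon_r:=\frac{d\log_2(r+1)}{2r}.$$

**Proof** We use the standard entropy increment argument. Start with no hyperplanes. While some $B$ has error greater than $\varepsilon_r$, add its boundary. If $\mu$ has finite support, first shift the boundary off the support without changing which support points lie in $B$.

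The binary entropy of $p$ is at least $2\min(p,1-p)$, so each step raises the entropy of the partition by more than $2\varepsilon_r$ bits. But $r$ hyperplanes have at most $(r+1)^d$ chambers, and hence entropy at most $2r\varepsilon_r$. The process stops in fewer than $r$ steps. ■

**Lemma 3** *Given at most $r$ hyperplanes in $\mathbb R^d$, $r\geq1$, there is a finite union $Z$ of hyperplanes, containing them, with the following property. For every compact $F$ disjoint from $Z$, there are a diagonal $G$ and at most $2^dr^{2^d-1}$ codevectors, none on the given hyperplanes, such that all nearest codevectors of each $x\in F$ lie in the chamber of $x$.*

**Proof** We use induction on the dimension, starting with one codevector in dimension zero. Write $x=(x',y)$ with $y\in\mathbb R$. The non-vertical hyperplanes are graphs $y=a_j(x')$, $1\le j\le p$.

Form a family in $\mathbb R^{d-1}$ from the projections of the vertical hyperplanes and the nonempty sets $\{a_i=a_j\}$, $i\ne j$. It has at most $r^2$ members. Let $Z'$ be its exceptional set, and let $Z$ be the union of $Z'\times\mathbb R$ and the given hyperplanes. The induction hypothesis, applied to the projection of $F$, gives $G'$ and $M'$. We take $G=\operatorname{diag}(G',s)$ with $s$ small. If $p=0$, the codebook $M'\times\{0\}$ works, so assume $p\ge1$.

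Fix $b\in M'$ and number the graphs so that $a_1<\dots<a_p$ on the chamber of $b$. Let $y_1<\dots<y_{2p}$ be the numbers $a_j(b)\pm\varepsilon$, with $\varepsilon>0$ small. Put
$$\beta_{2j-1}=a_j,\qquad \beta_{2j}=(a_j+a_{j+1})/2 .$$
Then $\beta_i(b)=(y_i+y_{i+1})/2$ for $1\le i<2p$. Define
$$\tau_1=0,\qquad \tau_{i+1}=\tau_i-(y_{i+1}-y_i)\nabla\beta_i,\qquad c_{b,i}=(b+sG'^{-1}\tau_i,\ y_i).$$
Expanding the square gives
$$\|x-c_{b,i}\|_G^2=\|x'-b\|_{G'}^2+s\psi_i(x)+O(s^2),\qquad \psi_i(x)=(y-y_i)^2-2\tau_i\cdot(x'-b),$$
and
$$\psi_i(x)-\psi_{i+1}(x)=2(y_{i+1}-y_i)\,(y-\beta_i(x')).$$

Let $x\in F$. The leading term is minimized only by points $b$ in the chamber of $x'$. For any $b$ in that chamber, the numbers $\beta_i(x')$ increase with $i$. If exactly $j$ graphs lie below $x$, then $\psi_i(x)$ can therefore be minimized only at $i\in\{2j,2j+1\}$. For these indices $(b,y_i)$ lies in the chamber of $x$, and so does $c_{b,i}$ when $s$ is small.

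By compactness, both comparisons hold with a uniform positive margin on $F$. Hence one small $s$ works for all $x\in F$. The number of codevectors is at most $2r\cdot2^{d-1}(r^2)^{2^{d-1}-1}=2^dr^{2^d-1}$. ■

To keep the codevectors in $S$, one may add the facets of $S$ to the hyperplanes and discard the codevectors outside $S$. The next lemma allows codevectors anywhere.

**Lemma 4** *Put $p_d=1/(d!\,4^{d+1})$. For every integer $m\ge2$ there are a distribution $\mu$ on $S$, with density at most $m^C$, and a family $\mathcal B$ of at most $Cm$ half-spaces with the following property. For every quantizer $q$ with at most $m^\alpha/4$ codevectors and all maps $f_B:M\to\{0,1\}$,*
$$\mu\{x:\ f_B(q(x))\ne\mathbf 1_B(x)\text{ for some }B\in\mathcal B\}\ge p_d .$$

**Proof** Set
$$N_k=m^{2^{d-k}},\qquad \lambda=m^{-\kappa},\qquad \eta_k=\lambda^{2k},\qquad t=\lambda^{2d+1}.$$
Thus $N_{k-1}=N_k^2$, $N_d=m$ and $\prod_{k=1}^dN_k=m^\alpha$. We write $u\lesssim u'$ for $u\le m^Cu'$, with $C$ independent of $\kappa$. The constant $\kappa=\kappa(d)$ is chosen last, so that every quantity $\lesssim\lambda$ below is as small as needed. Subscripts such as $x_{<k}$ select coordinates.

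*Step 1: the distribution.* Consider a tree with root at depth $1$ and leaves at depth $d$, in which each inner node $v$ has four children $v*,v+,v-,v0$. A node of depth $k$ carries an affine function $g_v=w_v-I_v$ of $x_1,\dots,x_k$. Here $w_v$ is deterministic and $I_v\in\{0,\dots,N_k-1\}$ is random.

At the root, $w_v=x_1$ and $I_v$ is uniform. If $v$ has depth $k-1$, write $I_v=N_ka+b$ with $0\le a,b<N_k$, and put
$$g_{v*}=x_k-J,\qquad g_{v\pm}=x_k\mp2\eta_{k-1}-a,\qquad g_{v0}=g_v-N_k(x_k-a),$$
where $J$ is a new independent uniform element of $\{0,\dots,N_k-1\}$. These have the required form, with random integers $J$, $a$ and $b$ respectively. All coefficients are $\lesssim1$ in modulus, and that of $x_k$ has modulus at least $1$.

Let the $U_v$ be uniform on $[-1,1]$, independent of each other and of the integers. For $v$ of depth $k$, define $X^v\in\mathbb R^k$ by appending one coordinate to the point of its parent so that $g_v(X^v)=\eta_kU_v$. Then $|X^v|\lesssim1$. For $v$ of depth $k-1$ we have $|X^{v0}_k-a|\le\eta_{k-1}$, and hence
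$$\pm\big(X_k^{v\pm}-X_k^{v0}\big)\ge\eta_{k-1}/2. \tag{1}$$

For a leaf $v$, define two further points $\widetilde X^{v,\pm}$ by replacing $U_v$ with $U_v\pm3$. Let $\mu_0$ be the average of the laws of the $3\cdot4^{d-1}$ points attached to the leaves. Let $\mathcal B_0$ consist of all possible half-spaces $\{g_v>\pm\frac32\eta_d\}$ with $v$ a leaf. Since $N_d=m$, we have $|\mathcal B_0|\le2\cdot4^{d-1}m$.

Conditionally on all the integers, every affine $\varphi$ on $\mathbb R^k$ and every $v$ of depth $k$ satisfy
$$\mathbb P\big(|\varphi(X^v)|<u\,\eta_k|\nabla\varphi|\big)\lesssim u\qquad(u>0). \tag{2}$$
Indeed, let $v_1,\dots,v_k$ be the path to $v$ and write $\nabla\varphi=\sum_j\theta_j\nabla g_{v_j}$. Then $|\nabla\varphi|\lesssim\max_j|\theta_j|$, and $\varphi(X^v)$ is a constant plus $\sum_j\theta_j\eta_jU_{v_j}$. The same bound holds for $\widetilde X^{v,\pm}$.

*Step 2: separating the leaf points locates the codevectors.* Assume for now that
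$$G=\operatorname{diag}(s_1,\dots,s_d),\qquad s_{k+1}\le ts_k. \tag{3}$$
For distinct codevectors let $\beta(x)=\|x-c\|_G^2-\|x-c'\|_G^2$. This function is affine, with gradient $2G(c'-c)$. For a leaf $v$, decompose it as $\beta(x)=\beta^v(x_{<d})+\theta g_v(x)$ with $\theta\in\mathbb R$. By (2) and a union bound, with probability at least $3/4$ the following hold for all pairs of codevectors:
$$|\beta(X^v,0,\dots,0)|\ge\lambda\eta_k|\nabla_{\le k}\beta|\quad\text{for all $k$ and all $v$ of depth }k, \tag{4}$$
$$|\beta^v(X^v_{<d})|\ge\lambda\eta_{d-1}|\nabla\beta^v|\quad\text{for all leaves }v. \tag{5}$$

Suppose that (4) and (5) hold and that
$$q(X^v)\ne q(\widetilde X^{v,+})\quad\text{and}\quad q(X^v)\ne q(\widetilde X^{v,-})\qquad\text{for all leaves }v. \tag{6}$$
Say that $c$ is *below* a node if $c=q(X^{v'})$ for a leaf $v'$ of its subtree. We claim that, for $v$ of depth $k$ and $c$ below $v$,
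$$|g_v(c)|\lesssim\lambda(1+|c|)\qquad\text{and}\qquad |c|\lesssim1+|c_{<k}|. \tag{7}$$

First let $v$ be a leaf, $c=q(X^v)$ and $c'=q(\widetilde X^{v,+})$. Since $\beta(X^v)<0\le\beta(\widetilde X^{v,+})$, we have $\theta>0$ and $|\beta^v(X^v_{<d})|\le4\theta\eta_d$. By (5), $|\nabla\beta^v|\le4\theta\lambda$. The inequality $\beta(c)<0$ now gives $g_v(c)\lesssim\lambda(1+|c|)$. Using $\widetilde X^{v,-}$ bounds $-g_v(c)$ in the same way. Solving for $c_d$ and absorbing the term in $\lambda|c|$ gives the second part of (7).

Now assume (7) at depth $k$. Let $v$ have depth $k-1$, and let $c=q(X)$ and $c'=q(X')$ be below $v$. The leaf points $X,X'$ both begin with $X^v$. If $c\ne c'$, then $\beta$ vanishes on the segment between them, so $|\beta(X^v,0,\dots,0)|\lesssim|\nabla_{\ge k}\beta|$. Together with (3) and (4), this yields
$$|c_{<k}-c'_{<k}|\lesssim\frac{t}{\lambda\eta_{k-1}}|c-c'|\le\lambda(|c|+|c'|). \tag{8}$$
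The second part of (7) at depth $k$ then gives $|c'|\lesssim1+|c|$. Thus, if $R$ is the maximum of $1+|c|$ below $v$, every $c$ below $v$ satisfies $R\lesssim1+|c|$.

Take $c$ below $v0$ and $c'$ below $v+$. The nearest-codevector inequalities imply
$$\sum_{j\ge k}s_j(c'_j-c_j)(X'_j-X_j)\ge0 .$$
By (1) and (3), $c_k-c_k'\lesssim tR/\eta_{k-1}\le\lambda R$. Also $|c'_k-a|\lesssim\lambda R$, by (7) for $v+$. Repeating the argument with $v-$, we obtain $|c_k-a|\lesssim\lambda R$. Hence
$$|g_v(c)|\le|g_{v0}(c)|+N_k|c_k-a|\lesssim\lambda R .$$
Since $g_v$ depends only on the first $k-1$ coordinates, (8) extends this bound to every codevector below $v$. Solving for $c_{k-1}$ and using $|c|\lesssim1+|c_{<k}|$ completes the proof of (7) at depth $k-1$.

*Step 3: counting.* At the root, (7) gives $|c|\lesssim1$. Follow the path that always takes the child $*$. Its functions are $x_k-J_k$, where $(J_1,\dots,J_d)$ is uniform on a grid of $m^\alpha$ integer points. By (7), the codevector of its leaf satisfies $|c_k-J_k|<1/2$ for every $k$. The codebook contains such a codevector with probability at most $|M|/m^\alpha\le1/4$.

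Therefore (6) fails with probability at least $1/2$. When it fails, two leaf points lie in one cell and are separated by a member of $\mathcal B_0$. One of them is then misclassified for that half-space. Under (3) we conclude that
$$\mu_0\{x:f_B(q(x))\ne\mathbf 1_B(x)\text{ for some }B\in\mathcal B_0\}\ge\frac1{6\cdot4^{d-1}}. \tag{9}$$

*Step 4: arbitrary $G$.* For a permutation matrix $P$, let $T_Px=o+P\operatorname{diag}(t,t^2,\dots,t^d)x$, where $o$ is the center of $S$. Let $\mu$ be the average of the $d!$ images of $\mu_0$, and let $\mathcal B$ contain all the images of $\mathcal B_0$. Then $\mu$ is supported in $S$. Once $\kappa$ is fixed, its density is at most $m^C$.

Complete the squares in $G$, always pivoting on the largest remaining diagonal entry. This gives a permutation $P$ with
$$\|Py\|_G^2=\sum_k\sigma_k\Big(y_k+\sum_{j>k}u_{kj}y_j\Big)^2,\qquad \sigma_1\ge\dots\ge\sigma_d>0,\quad |u_{kj}|\le1 .$$
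Pulled back by $T_P$, the quadratic form is $\sum_k\sigma_kt^{2k}(Wx)_k^2$, where $\det W=1$ and $\|W-I\|\le dt$. After identifying codevectors, $q(T_Px)$ thus equals $q'(Wx)$ for a quantizer $q'$ satisfying (3).

Let $X\sim\mu_0$. Given the integers and the choice of leaf point, $X$ is uniform on a parallelepiped, and $|WX-X|\lesssim t$. By (2), the probability that $WX$ leaves this parallelepiped, or is separated from $X$ by a member of $\mathcal B_0$, is $\lesssim t/\eta_d=\lambda$. Since $\det W=1$, the total variation distance between the laws of $WX$ and $X$ is also $\lesssim\lambda$.

Applying (9) to $q'$, the error probability on this copy of $\mu_0$ is at least $4^{-d-1}$. The copy has weight $1/d!$ in $\mu$. ■

**Theorem 5** *For all $K,n\ge2$,*
$$C^{-1}K^{-1/(2^d-1)}\le E_d(K)\le CK^{-1/(2^d-1)}\log K,$$
$$C^{-1}n^{-1/(2^d+1)}\le R_d(n)\le Cn^{-1/(2^d+1)}\log n .$$
*The upper bounds use diagonal matrices $G$. The lower bounds hold even when the distribution of $X$ is known. If a Bayes classifier is constant on the chambers of $s\geq 1$ hyperplanes, the same design has expected excess risk at most $Cs\,n^{-1/(2^d+1)}\log n$.*

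**Proof** *Bounds on $E_d$.* For the upper bound we may assume $K\ge2^d$. Apply Lemmas 2 and 3 with $r=\lfloor(K/2^d)^{1/\alpha}\rfloor$ and $\mu(F)\ge1-1/r$. Giving each codevector the majority label of its chamber shows that $\operatorname{err}_\mu(q,B)\le\varepsilon_r+1/r$ for all $B$.

For the lower bound, apply Lemma 4 with $m=\lceil(4K)^{1/\alpha}\rceil$. It gives $\sum_{B\in\mathcal B}\operatorname{err}_\mu(q,B)\ge p_d$, and the sum has at most $Cm$ terms.

*Upper bound on $R_d$.* Put $r=\lceil n^{1/(\alpha+2)}\rceil$ and $K=2^dr^\alpha$, so that $\sqrt{K/n}\le C/r$. Apply Lemma 2 to the empirical measure $\mu_n$ of $\mathcal D_n^1$. Translating the hyperplanes translates $Z$, so a small generic translation makes $Z$ miss the sample without changing its partition. Lemma 3, with $F$ equal to the sample, gives $\sup_B\operatorname{err}_{\mu_n}(q,B)\le\varepsilon_r$.

Consider all sets $\{f\circ q\ne\mathbf 1_B\}$ with $K$ codevectors. For fixed $f$, membership of a given point is determined by the signs of at most $K^2+1$ polynomials of degree at most three in $CK$ parameters. Any $L$ such polynomials in $p$ variables have at most $(CL)^p$ sign patterns (Pollack and Roy, 1993). These sets therefore have at most $2^K(CnK^2)^{CK}$ traces on $n$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapter 12) bounds the expected supremum of $|\mu-\mu_n|$ over them by $C\sqrt{K\log n/n}$. Hence
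$$\mathbb E\sup_B\operatorname{err}_\mu(q,B)\le C(\log n)/r .$$

If a Bayes classifier is a function of $s$ half-space indicators, some labeling of the cells differs from it on a set of mass at most $s\sup_B\operatorname{err}_\mu(q,B)$. Majority vote minimizes the empirical risk over at most $2^K$ labelings, which adds at most $C\sqrt{K/n}$ in expectation.

*Lower bound on $R_d$.* Take $\mu$ from Lemma 4 with $m=\lceil n^{1/(\alpha+2)}\rceil$, and fix a design. Call a cell *light* if its mass is at most $4/m^\alpha$, and let $\Lambda$ be the total mass of the light cells. There are at most $m^\alpha/4$ other cells, and they only grow when the light codevectors are deleted. Lemma 4 therefore gives
$$\sum_{B\in\mathcal B}\operatorname{err}_\mu(q,B)\ge p_d-\Lambda .$$
If $\mathbb E\Lambda\le p_d/2$, then for some $B\in\mathcal B$ the labels $Y=\mathbf 1_B(X)$ give expected excess risk at least $1/(Cm)$.

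Otherwise, consider the two laws in which $Y$ is independent of $X$ and $\mathbb P(Y=1)=\frac12\pm\gamma$. Their Bayes classifiers are constant on $S$, so both are admissible. By Pinsker's inequality, the total variation distance between the two laws of the labeled data in a light cell is at most $C\gamma\sqrt{n/m^\alpha}\le C\gamma m$. Choose $\gamma$ to be a small multiple of $1/m$, so that this is at most $1/2$. Averaged over the two laws, each light cell then votes wrongly with probability at least $1/4$. One of the laws has expected excess risk at least $\gamma\,\mathbb E\Lambda/2\ge1/(Cm)$. ■

Lemma 3 chooses the metric. We now show that, for bounded densities in the plane, the same exponent can be reached with $G=I$.

**Lemma 6** *Let $d=2$. Given at most $r$ lines, $r\geq2$, and $0<\delta\le1/4$, there are a set $P$ of at most $Cr^2\log(1/\delta)$ points and a codebook of size at most $Cr^3\log^2r\,\log^2(1/\delta)$ with the following property. If $x\in S$ lies on none of the lines and $\operatorname{dist}(x,P)\ge4\delta$, then all its Euclidean nearest codevectors lie in its chamber.*

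**Proof** *Step 1: the set $P$.* On each given line $L$ put
$$\omega(z)=\sum_{L'}\frac1{\max(\delta,\operatorname{dist}(z,L\cap L'))},$$
summing over the given lines that cross $L$. Cut $L\cap\{|z|\le5\}$ into at most $Cr\log(1/\delta)$ intervals, on each of which $\int\omega\le1$. Let $P$ consist of all their endpoints, all intersection points of the lines, and the origin. Put $\rho(x)=\operatorname{dist}(x,P)$ and
$$\Omega=\{|x|\le3,\ \rho\ge2\delta\},\qquad \Omega'=\{|x|\le5,\ \rho\ge\delta\}.$$
Since $|\omega'|\le\omega^2$, integrating from $z$ to an endpoint of its interval gives $\log(1+\rho(z)\omega(z))\le1$. Hence
$$\sum_{L'\ne L}\frac{\sin\angle(L,L')}{\operatorname{dist}(z,L')}=\omega(z)\le\frac2{\rho(z)}\qquad(z\in L\cap\Omega'). \tag{10}$$

*Step 2: the codebook.* Put $A=10^4\lceil\log_2r\rceil$ and $\ell=\rho/A$. Choose $\mathcal N\subset\Omega$ so that every $y\in\Omega$ is within $\ell(y)$ of $\mathcal N$. Treating each dyadic range of $\rho$ separately, we can arrange $|\mathcal N|\le C|P|A^2\log(1/\delta)$.

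If no line passes within $4\ell(p)$ of $p\in\mathcal N$, make $p$ a codevector. Otherwise, let $z_0$ be a nearest point to $p$ on the lines, and start two chains there, one for each unit normal $\nu_0$ of its line.

From $z_i\in L_i$, follow the ray in direction $\nu_i$ to the first point $z_{i+1}$ on another line $L_{i+1}$. Accept this point only if it lies in $\Omega'$ and $|z_{i+1}-z_i|\le10\ell(z_i)$. Otherwise, or if there is no such point, end the chain. Let $\nu_{i+1}$ be the unit normal of $L_{i+1}$ with $\nu_{i+1}\cdot\nu_i>0$. Each chain point contributes the two codevectors $z_i\pm\varepsilon\nu_i$, where $\varepsilon>0$ is chosen last.

*Step 3: a chain visits each line at most once.* We use a mean oscillation argument in the style of John and Nirenberg (1961). Suppose that $L_0,\dots,L_j$ are distinct, and let $\Pi_k$ be the orthogonal projection onto the direction of $L_k$.

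In an interval $I\subset\{0,\dots,j\}$ with $|I|\ge2$, let $z_i\to z_{i+1}$ be the longest step. Every $L_k$ with $k\in I$ passes within $10|I|\ell(z_i)$ of $z_i$. By (10),
$$\frac1{|I|}\sum_{k\in I}\|\Pi_k-\Pi_i\|\le\frac{20}A .$$
The averages of $\Pi_k$ over $I$ and over either half of $I$ thus differ by at most $80/A$. Repeated halving gives $\|\Pi_k-\Pi_{k'}\|\le160\lceil\log_2r\rceil/A<0.02$ for all $k,k'\le j$.

Consecutive normals have positive inner product, so all pairs among $\nu_0,\dots,\nu_j$ do. Every step up to $z_{j+1}$ therefore has a positive component along each $\nu_k$, and $z_{j+1}\notin L_k$ for $k\le j$. Each chain has at most $r$ points, and the codebook has size at most $4r|\mathcal N|$.

*Step 4: correctness.* Let $x$ be as in the statement and let $c$ be a nearest codevector. By construction, $|x-c|\le7\ell(x)$. Suppose that a given line $L'$ meets $[x,c]$ at $y$. Then $y\in\Omega$, and $c$ is also nearest to $y$.

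A point of $\mathcal N$ within $\ell(y)$ of $y$ starts a chain within $2\ell(y)$ of $y$. Hence $|y-c|\le2\ell(y)+\varepsilon$, so $c$ cannot be one of the retained points of $\mathcal N$. Thus $c=z+\varepsilon\nu$ for a chain point $z$ on a line $L$ with unit normal $\nu$, and $|y-z|\le3\ell(z)$. Since $z-\varepsilon\nu$ is also a codevector, $[x,c]$ lies strictly on the $\nu$ side of $L$. In particular, $L'\ne L$.

Use coordinates with origin $z$ and with $\nu$ pointing up. The line $L'$ does not meet $L$ at distance less than $\rho(z)$ from $z$. It is therefore a graph whose height over $[-11\ell(z),11\ell(z)]$ is within $1\%$ of some $h\in(0,4\ell(z)]$.

It follows that $z$ has a chain neighbor $z'$ above $L$: its successor if $\nu$ is a forward direction, and its predecessor otherwise. Let $w=|z'|\le11\ell(z)$. The vector $z'$ is normal either to $L$ or to the line through $z'$. In both cases its horizontal coordinate has modulus at most $w^2/\rho(z)$, and its height is at least $0.99w$.

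The open segment from $z$ to $z'$ meets none of the lines, so the height of $y$ is at least $0.9w$. Consequently,
$$|y-z|^2-|y-z'|^2=2y\cdot z'-w^2\ge(1.78-6/A-1)w^2\ge w^2/2 .$$
Only finitely many positive values of $w$ occur. For small $\varepsilon$, the codevectors at $z'$ are thus closer to $y$ than $c$ is, a contradiction. ■

**Theorem 7** *Let $\mu$ be a distribution on $[0,1]^2$ with density at most $D$. For every $K\ge2$ there is a Euclidean quantizer with at most $K$ codevectors and*
$$\sup_B\operatorname{err}_\mu(q,B)\le CK^{-1/3}\log^3(KD).$$
*For every $K\geq2$ there is a $\mu$ with density at most $K^C$ for which every such quantizer has $\sup_B\operatorname{err}_\mu(q,B)\ge C^{-1}K^{-1/3}$.*

**Proof** Apply Lemmas 2 and 6 with $\delta=1/(r^2D)$. The excluded discs have mass at most $16\pi D|P|\delta^2\le C/r$, so the error is at most $\varepsilon_r+C/r$. The codebook has size at most $Cr^3\log^4(rD)$. Take $r$ to be the integer part of a small multiple of $K^{1/3}\log^{-4/3}(KD)$. If $r<2$, the claimed bound is trivial. The lower bound follows from Lemma 4 as in Theorem 5. ■

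For comparison, the known exponent for unrestricted partitions is attained by Bregman divergences $d_\phi(x,c)=\phi(x)-\phi(c)-\nabla\phi(c)\cdot(x-c)$. We use the description of their cells by tangent planes (Boissonnat et al., 2010).

**Proposition 8** *If the infimum defining $E_d(K)$ is taken over all $d_\phi$ with $\phi$ smooth and strictly convex, the resulting quantity lies between $C^{-1}K^{-1/d}$ and $CK^{-1/d}\log K$.*

**Proof** Let $\{h_j=0\}$ be the hyperplanes of Lemma 2, and put one codevector in each of the at most $(r+1)^d$ chambers. Take $\phi=\sum_j(h_j^2+s)^{1/2}+s|x|^2$. As $s\to0$, the function $\phi(x)-d_\phi(x,c)$ tends to $\sum_j\operatorname{sign}(h_j(c))h_j(x)$. This is maximized only by the codevector in the chamber of $x$, which gives the upper bound.

For the lower bound, let $\mu$ be uniform and take any partition into $K$ cells. Draw $X\sim\mu$, and draw $X'$ from $\mu$ conditioned on the cell of $X$. Then $\mathbb P(|X-X'|_\infty\le u)\le K(2u)^d$, so $\mathbb E|X-X'|_1\ge C^{-1}K^{-1/d}$. A uniform threshold on a uniformly chosen coordinate separates the two points with probability $\mathbb E|X-X'|_1/d$. A fixed half-space separates them with probability at most twice its majority error. ■

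## 4. Examples

### 4.1. Binary Classification

Let $\mu$ be uniform on $[0,1]\times[0,\delta]$. The codevectors $((2i-1)/(2K),\delta/2)$ form a fixed point of Lloyd's algorithm, with distortion within $\delta^2/12$ of the optimum. Their cells are vertical strips, so the half-space $\{x_2>\delta/2\}$ has majority error $1/2$ for every $K$. Small distortion alone gives no distribution-free guarantee.

Rescaling repairs this example, but no rescaling repairs that of Lemma 4. For $d=2$, its mass lies in $m^2$ narrow columns, near the horizontal lines $x_2=a$ and the slanted lines $x_1-mx_2=b$, with $0\le a,b<m$. One horizontal and one slanted line cross in each column. This crossing forces the codevectors serving the column to lie in it, and the horizontal lines then require about $m$ of them. Thus $O(m)$ candidate decision lines force order $m^3$ codevectors.

### 4.2. Hybrid System Identification

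Consider a two-mode piecewise affine model
$$y_t=\theta_{\sigma(r_t)}^\top[r_t^\top\ 1]^\top+e_t,\qquad r_t\in S,$$
whose mode $\sigma$ is determined by $s$ unknown hyperplanes. Suppose the regressors are i.i.d. with a density, and mode labels are available for the second sample. By Theorem 5, one design has expected mode error $O(s\,n^{-1/(2^d+1)}\log n)$, with no assumptions on smoothness, cell shapes or conditioning.

The benchmark in Raghavan et al. (2026) has a scalar regressor, where $2^d-1=d$ and the gap does not appear. With two input lags and two output lags, $d=4$. In the worst case, guaranteeing error $\varepsilon$ for every switching hyperplane then takes order $\varepsilon^{-15}$ codevectors with a quadratic divergence. A suitable Bregman divergence needs order $\varepsilon^{-4}$. Both counts hold up to logarithmic factors.

## 5. Conclusion and Future Work

We determined, up to a logarithm and in every dimension, the minimax approximation error and excess risk of unsupervised quadratic quantization followed by majority vote for half-spaces.

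For the fixed Euclidean distance, our lower bounds hold in every dimension. We have matched the approximation exponent only in the plane, and only with polylogarithmic dependence on the density bound. Matching it for $d\ge3$ and removing that dependence remain open. It would also be useful to determine the rates when the regressors come from a single closed-loop trajectory.
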